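# Minimax-Optimal and Logarithmic Regret for Multiple-Play Bandits with Shareable Arms of Unknown Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiple-play bandits with shareable arms. In each of $T$ time slots, $N$ plays are spread over $K>N$ arms, and an arm's reward stops growing once its load reaches an unknown capacity. The regret bound of Wang, Xie and Lui (2022a) for this problem needs a horizon exponential in the squared capacities, and it is not uniform over instances. We prove that the minimax regret is
$$\Theta\Big(\min\big\{NT,\ \sqrt{NT(K+N\log N)}\big\}\Big)$$
for all $K>N$ and all $T$. The lower bound holds with known capacities, so not knowing them costs only a constant factor in the worst case. The algorithm that attains this rate also has a logarithmic instance-dependent bound with no exponential horizon condition. That bound keeps the optimal coefficient for suboptimal arms and lowers every capacity term.

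## 1. Introduction

In a multi-armed bandit (Lai & Robbins, 1985), a learner repeatedly chooses among arms with unknown reward distributions. The multiple-play version (Anantharam et al., 1987) lets it choose $N$ distinct arms per slot. An edge server or a wireless channel can often serve several users at once, up to some limit. Wang et al. (2022a) modelled this as *multiple-play multi-armed bandits with shareable arms* (`MP-MAB-SA`). Putting $a_k$ plays on arm $k$ yields $\min\{a_k,m_k\}X_k$, where the capacity $m_k$ and the mean $\mu_k$ of $X_k$ are both unknown.

Some notation is needed to state their result. Order the means decreasingly and let $\Delta_{i,j}=\mu_i-\mu_j$. The optimal action fills arms $1,\dots,L-1$, puts the remaining $\bar m_L$ plays on arm $L$, and has value $f^*$. Let $w_k=f^*-m_k\mu_k+\mu_1$. Their main theorem (Theorem 7.1) bounds the regret of their algorithm `OrchExplore`, to leading order, by
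$$\Bigg(\sum_{k>L}\frac{\Delta_{L,k}}{\mathrm{kl}(\mu_k,\mu_L)}+\sum_{k<L}\frac{49w_km_k^2}{\mu_k^2}+\frac{49w_Lm_L^2}{(m_L-\bar m_L+1)^2\mu_L^2}\Bigg)\log T. \tag{1}$$
It assumes $T\ge\max_{k\le L}\exp(49m_k^2/\mu_k^2)$, which is at least $e^{49}$. The bound also diverges as the means or gaps shrink, so it leaves the worst-case regret undetermined.

We first prove a minimax lower bound of order $\sqrt{KNT}+N\sqrt{T\log N}$, capped at $NT$. The second term comes from sharing: one arm may deserve all the plays, yet it gives only one sample per slot. (Section 4)

We then show how to learn capacities cheaply. Using absolute rewards lowers the sample complexity from $O(m_k^2\mu_k^{-2}\log\frac1\delta)$ to $O(m_k^2\kappa_k^{-1}\log\frac1\delta)$, where $\kappa_k=\mathbb E|X_k|\ge\mu_k$. For horizons too short to identify capacities exactly, we give a procedure that approximates many of them in parallel. (Section 5)

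We build the `VeriFill` algorithm from these tools. (Section 6)

We prove that `VeriFill` matches the lower bound up to a universal constant. It also improves (1) and removes the exponential horizon condition. The first term is kept, each summand of the second falls to at most $46m_k^2$, and the third shrinks by a factor of at least $1/\mu_L$. (Section 7)

## 2. Related Works

The closest work is Wang et al. (2022a). We use their model and their idea of estimating a capacity as a ratio of rewards at high and low loads. They remark, for their elimination algorithm, that a problem-independent bound appears hard to derive. To our knowledge, the minimax regret of their model was not known.

Decentralized and strategic variants were studied by Wang et al. (2022b) and Xu et al. (2023). Li et al. (2025) obtain sample complexity and regret bounds, including instance-independent lower bounds, when capacity is scarce. Here $K>N$, so the total capacity always exceeds the number of plays. Xie et al. (2025) study a prioritized model in which random capacities are revealed to the learner. In our notation, their bounds are $\Omega(\sqrt{KNT})$ and $O(N\sqrt{KT\log(NT)})$. With known unit capacities, $O(\sqrt{KNT})$ is attainable (Audibert et al., 2014). For a single play, Ménard & Garivier (2017) attain minimax and asymptotic optimality together.

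Several of our tools are borrowed. Screening uses the MOSS index (Audibert & Bubeck, 2009) and recommends a random past action (Bubeck et al., 2009). The capacity search adapts the backtracking walk of Feige et al. (1994), and its running time is bounded by a list-scheduling argument (Graham, 1966). Guessing and then verifying follows Karnin (2016) and Jin et al. (2021). Exploring a suboptimal arm with one play taken from the last optimal arm is due to Anantharam et al. (1987).

## 3. Model Formulation

There are $K$ arms and $N<K$ plays. Arm $k$ has a capacity $m_k\in[N]$ and a per-load reward $X_k$ with mean $\mu_k\in[0,1]$. Either all $X_k$ are supported in $[0,1]$, or all are Gaussian with a common variance $\sigma^2\le1/2$. Accordingly, $\mathrm{kl}$ is the Bernoulli or the Gaussian divergence. The learner knows $K$, $N$, $T$ and $\mathrm{kl}$.

An *allocation* is a vector $a$ of nonnegative integers with $\sum_ka_k\le N$. It is *full* if the sum is $N$, and *safe* if $a_k\le m_k$ for all $k$. In slot $t$ the learner picks a full allocation $a_t$. For each arm with $a_{k,t}>0$ it observes $R_{k,t}=\min\{a_{k,t},m_k\}X_{k,t}$, where the $X_{k,t}$ are independent copies of $X_k$. Define
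$$f(a)=\sum_k\min\{a_k,m_k\}\mu_k,\qquad g(a)=f^*-f(a),\qquad \mathrm{Reg}(T)=\sum_{t\le T}g(a_t),$$
where $f^*=\max f$. With $\mu_1\ge\dots\ge\mu_K$, the maximum is attained at $a^*=(m_1,\dots,m_{L-1},\bar m_L,0,\dots,0)$, where $1\le\bar m_L\le m_L$. For $S\subseteq[K]$, let $f_S$ be the largest value of an allocation supported on $S$.

To play an allocation $a$ that is not full, we put each spare play on its own arm outside the support and ignore those rewards. This is possible because $K>N$, and the slot costs at most $g(a)\le N$.

$\mathrm{Oracle}(v,c)$ visits the arms in decreasing order of $v_k$ and gives each as many of the remaining plays as its cap $c_k$ allows. The letter $C$ denotes universal constants that may change between lines.

## 4. Fundamental Limits of `MP-MAB-SA`

**Theorem 4.1 (Minimax Regret Lower Bound).** *For all $K>N\ge1$, $T\ge1$ and every algorithm,*
$$\sup\mathbb E[\mathrm{Reg}(T)]\ge\frac1{32}\min\Big\{NT,\sqrt{NT(K+N\log N)}\Big\}.$$
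*The supremum may be restricted to instances with all capacities equal to $N$, and with Bernoulli rewards or with Gaussian rewards of variance $1/2$.*

*Proof.* **Step 1: construct the instances.** Let $\varepsilon^2=\min\{\frac1{16},\frac{\max\{K,N\log N\}}{32NT}\}$. Under $\mathbb P_0$ all means are $1/2$. Under $\mathbb P_i$ the mean of arm $i$ is raised to $1/2+\varepsilon$. Let $Z_i$ be the fraction of the $NT$ plays given to arm $i$, and let $z=\frac1K\sum_i\mathbb E_iZ_i$. The regret averaged over $i$ is $NT\varepsilon(1-z)$, so it suffices to show $z\le3/4$.

**Step 2: bound the divergence in both directions.** One observation of arm $i$ contributes at most $4\varepsilon^2$ in either direction. Each arm is observed at most $T$ times, and there are at most $NT$ observations in total. Let $d$ be the Bernoulli divergence. Data processing gives $d(\mathbb E_PZ,\mathbb E_QZ)\le\mathrm{KL}(P,Q)$ for $Z\in[0,1]$ (see Gerchinovitz et al., 2020). Since $\sum_iZ_i=1$ and $d$ is jointly convex,
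$$d(1/K,z)\le4NT\varepsilon^2/K,\qquad d(z,1/K)\le4T\varepsilon^2.$$

**Step 3: conclude.** If $K\ge N\log N$, the first bound and Pinsker's inequality give $z\le1/K+1/4\le3/4$. Otherwise $N\ge3$ and $K\ge4$. The second bound then gives $z\log K-\log2\le\frac18\log K$, so $z\le5/8$. ∎

For fixed $T$ the regret is continuous in the means, so the theorem also holds over instances with distinct means.

## 5. Learning Reward Capacity

The proofs for this section are in Appendix A.

### 5.1 An Estimator Based on Absolute Rewards

Recall that $\kappa_k=\mathbb E|X_k|\ge\mu_k$. Since $|R_{k,t}|=\min\{a_{k,t},m_k\}|X_{k,t}|$, absolute rewards also reveal the capacity.

**Lemma 5.1 (Concentration).** *Let $\bar X$ and $\bar Y$ be the averages of $X_k$ and $|X_k|$ over $n$ independent samples, and let $x>0$.*

1. *$\mathbb Ee^{\lambda(X_k-\mu_k)}\le e^{\lambda^2/4}$ for all $\lambda$. Hence $\mathbb P(\pm(\bar X-\mu_k)>\sqrt{x/n})\le e^{-x}$ for each sign.*
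2. *$\mathbb P\big(|\sqrt{\bar Y}-\sqrt{\kappa_k}|>\sqrt{2x/n}\big)\le2e^{-x}$.*
3. *For $0\le p\le p'\le1$ we have $\mathrm{kl}(p,p')\ge(p-p')^2$. If also $p'\le\mu_k$, then $\mathbb P(\bar X\le p)\le e^{-n\,\mathrm{kl}(p,p')}$.*

Write $\mathrm{rd}(v)$ for an integer in $[N]$ nearest to $v$.

**Lemma 5.2 (Capacity Estimator).** *Suppose $\sqrt Y$ and $\sqrt{Y'}$ are both within $r>0$ of $\sqrt{\kappa_k}$. Let $j\in[N]$ and $\hat\jmath=\mathrm{rd}(jY'/Y)$. If $\sqrt Y\ge20r\min\{j,\hat\jmath\}$, then $\hat\jmath=j$.*

Thus $\lceil882\,m_k^2\kappa_k^{-1}\log(4/\delta)\rceil$ samples at each of the loads $1$ and $N$ identify $m_k$ with probability at least $1-\delta$. This is consistent with the lower bound of Wang et al. (2022a, Theorem 4.1), whose value under its hypothesis is at most $\frac12\log\frac1{4\delta}$.

### 5.2 The Fill Procedure

$\mathrm{Fill}(a^0,n)$ takes a full safe allocation $a^0$ with support $S$. Its goal is a safe allocation $b$ of value close to $f_S$. Put
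$$x=\lceil3\log(KT)\rceil,\qquad\varepsilon=\sqrt{x/n}.$$

**Ranking.** Play $a^0$ for $n$ slots. For $k\in S$, let $\hat\mu_k$ and $\hat\kappa_k$ be the averages of $R_k/a^0_k$ and $|R_k|/a_k^0$. List $S$ by decreasing $\hat\mu_k$. This order is used for the rest of the procedure, which depends on the horizon.

**Long horizons ($T>K^8$).** Start from $b=0$ and go down the list. At arm $k$, let $d=N-\sum_jb_j$ and $s_k=\lceil800N^2x/\hat\kappa_k\rceil$. Stop if $d=0$ or $s_k>n/N$. Otherwise play $b$ with $d$ plays added on arm $k$ for $s_k$ slots. Set $b_k=\min\{d,\mathrm{rd}(Z/\hat\kappa_k)\}$, where $Z$ is the average of $|R_k|$ in these slots.

**Short horizons ($T\le K^8$).** Keep only the list $S'=\{k\in S:\hat\mu_k\ge40\varepsilon\}$, and return $b=0$ if it is empty. Then run three stages.

*Bracketing.* Each arm has a counter $h$, initially $1$, and is *finished* after $J=128x$ trials. A trial plays the arm at load $\min\{h,N\}$ for $\lceil6/\varepsilon\rceil$ slots. If the average of $|R_k|$ is at least $h\hat\kappa_k/2$, then $h$ doubles. Otherwise $h\leftarrow\max\{1,h/2\}$. A finished arm receives $U_k=\min\{N,2\tilde h\}$, where $\tilde h$ is the lower median of the counters used in its trials.

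Trials run in batches. A batch takes the shortest prefix of the unfinished arms whose loads sum to at least $N$, or all of them if there is no such prefix. It runs one trial for all but the last of these arms simultaneously, and then one for the last. The finished arms therefore always form a prefix of $S'$.

Stop when the finished arms have $\sum U_k\ge16N$ or all arms are finished. Let $P$ be the shortest prefix with $\sum U_k\ge16N$, or $S'$ if there is none.

*Trimming.* Set $u=U$ on $P$ and $u=0$ elsewhere. For $t=1,\dots,n$, play $a_t=\mathrm{Oracle}(\hat\mu,u)$. Call $k\in P$ *saturated* in slot $t$ if $a_{k,t}=u_k$. After each slot, update the caps as follows.

- If $0<a_{k,t}<u_k$ and $\sum_{t'\le t}(a_{k,t'}\hat\mu_k-R_{k,t'})>2U_kn\varepsilon$, set $u_k\leftarrow a_{k,t}$.
- If $k$ is saturated for the $s$-th time, with average reward $\bar R$ over these $s$ slots, set
$$u_k\leftarrow\min\Big\{u_k,\ \max\big\{1,\lfloor(\bar R+2U_k\sqrt{x/s})/\hat\mu_k\rfloor\big\}\Big\}.$$

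*Certifying.* Pick a trimming slot uniformly at random and replay its allocation $a$ for $n$ slots, obtaining average rewards $\bar R_k$. Return $b_k=\lceil(\bar R_k-2a_k\varepsilon)/\hat\mu_k\rceil$, clipped to $[0,a_k]$, with $b_k=0$ outside the support of $a$.

A bracketing trial has only constant confidence, and later trials undo its mistakes. Requiring high confidence at each of the $\log_2N$ doublings would lose a logarithmic factor.

**Theorem 5.3 (Cost of Fill).** *Let $a^0$ be full and safe, and let $n\le T$. Let $\Gamma$ be the sum of $g$ over the slots after ranking. There is an event $G$ with $\mathbb P(G)\ge1-3/T^2$ on which $b$ is safe, and*
$$\mathbb E\big[\mathbf 1_G(\Gamma+n\,g(b))\big]\le3n(f^*-f_S)+CN\sqrt{n\log K}+CN^4x\,\mathbf 1\{T>K^8\}.$$

## 6. The `VeriFill` Algorithm

`VeriFill` spends at most $\sqrt T$ slots trying to guess and verify the optimal action. If this fails, it runs a worst-case optimal routine. Every attempt and every epoch below uses fresh samples.

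### 6.1 Screen and Fill

Start from $b=0$ and run epochs $n=1,2,4,\dots$, each with two parts.

1. **Screen.** Let $c_k=\max\{1,b_k\}$ and $\gamma=\sqrt{K/(Nn)}$. For $t=1,\dots,n$, play $a_t=\mathrm{Oracle}(I_t,c)$. An arm played in $s$ earlier slots of this screening, with average per-play reward $\bar X_{k,s}$, has index
$$I_k(s)=\bar X_{k,s}+\sqrt{\tfrac4s\log^+\tfrac1{s\gamma^2}},\qquad I_k(0)=1,$$
where $\log^+=\max\{0,\log\}$.
2. **Fill.** Draw $\tau$ uniformly from $[n]$ and set $b\leftarrow\mathrm{Fill}(a_\tau,n)$.

Screening never probes a capacity. Even so, we will show that the support of $a_\tau$, filled to its true capacities, is nearly optimal.

### 6.2 Guess and Verify

Fix $\eta\in(0,1/3]$, and put $\ell=\log T$ and $y=\log(56K\ell)$. $\mathrm{Attempt}(s)$ uses the radius $r=\sqrt{2y/s}$.

**Pilot.** Play each arm $s$ times at load $1$ and $s$ times at load $N$. Let $\tilde\mu_k$ be the average reward at load $1$, clipped to $[0,1]$. Let $\tilde\kappa_k$ and $Z_k$ be the average absolute rewards at loads $1$ and $N$. Set $\tilde m_k=\mathrm{rd}(Z_k/\tilde\kappa_k)$, or $1$ if $\tilde\kappa_k=0$.

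The guess is $b=\mathrm{Oracle}(\tilde\mu,\tilde m)$. Let $B$ be its support and $q$ the last arm it serves. Reject the guess unless
$$|\tilde\mu_k-\tilde\mu_q|\ge5r/\eta\quad(k\ne q),\qquad\sqrt{\tilde\kappa_k}\ge600\,\tilde m_kr\quad(k\in B). \tag{2}$$

**Checks.** For a load $j\ge1$, let $\rho_k(j)=\sqrt{\kappa_k\min\{j,m_k\}/j}$, and define $\tilde\rho_k(j)$ likewise from $\tilde\kappa_k$ and $\tilde m_k$. In a check with load $j$ on arm $k$, let $\hat\rho_k$ be the square root of the average of $|R_k|/j$. Accept $b$ if all the following checks pass.

- **(C1)** Play $b$ for $\lceil s\ell\rceil$ slots. For each $k\in B$, the average per-play reward must be within $2r$ of $\tilde\mu_k$, and $\hat\rho_k$ must be within $2r$ of $\sqrt{\tilde\kappa_k}$.
- **(C2)** For each $k\notin B$, play $b$ with one play moved from $q$ to $k$, for $s+\lceil\ell/\mathrm{kl}(\tilde\mu_k+2r,\tilde\mu_q-3r)\rceil$ slots. The average reward of $k$ must be at most $\tilde\mu_k+2r$.
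- **(C3)** For each $k\in B$ and each of its test loads $j\ge1$, let $z=\sqrt{\tilde\kappa_k}\,|j-b_k|/(2\max\{j,b_k\})$. Play $k$ at load $j$ for $s+\lceil9\ell/(4z^2)\rceil$ slots. We require $|\hat\rho_k-\tilde\rho_k(j)|\le2r$.

An arm $k\ne q$ has two test loads. The load $b_k-1$ is obtained by deleting a play from $b$, and $b_k+1$ by moving a play from $q$. Arm $q$ has one test load. If $\tilde m_q>b_q$, it is $\tilde m_q$ and $q$ is played alone. Otherwise it is $b_q-1$, obtained by deleting a play from $b$.

### 6.3 The Complete Algorithm

> **Algorithm 1: `VeriFill`**
>
> 1. For $s=1,2,4,\dots$, as long as $20Ks\ell\le\sqrt T$, run $\mathrm{Attempt}(s)$. If it accepts $b$, play $b$ in all remaining slots.
> 2. If no attempt accepts, run Screen and Fill in the remaining slots.

## 7. Regret Analysis of `VeriFill`

**Theorem 7.1 (Regret Upper Bound of `VeriFill`).** *Let $K>N\ge1$, $T\ge3$ and $\eta\in(0,1/3]$.*

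*(a) On every instance,*
$$\mathbb E[\mathrm{Reg}(T)]\le C\sqrt{NT(K+N\log N)}.$$

*(b) Suppose the means are distinct. Let $\Delta=\min_{k\ne L}|\mu_k-\mu_L|$ and $H=(\eta\Delta)^{-2}+\max_{k\le L}m_k^2/\kappa_k$. Then*
$$\mathbb E[\mathrm{Reg}(T)]\le\Lambda_\eta\log T+CK^{3/2}NH\log^2(KH\log T),$$
*where*
$$\Lambda_\eta=\sum_{k>L}\frac{\Delta_{L,k}}{\mathrm{kl}(\mu_k+\eta\Delta,\mu_L-\eta\Delta)}+\sum_{k<L}\frac{46\,m_k^2\mu_k}{\kappa_k}+\frac{37\,w_Lm_L^2}{(m_L-\bar m_L+1)^2\kappa_L}.$$

*Proof sketch.* The full proof is in Appendix B. Steps 1 and 2 show that screening and the choice of support lose $O(\sqrt{KNn})$ in epoch $n$, and add the cost of Fill. Step 3 shows that an attempt rarely accepts a suboptimal guess, which gives (a). Steps 4 and 5 show that verifying the correct guess costs $\Lambda_\eta\log T$ and that all other costs fit in the remainder. ∎

Combining (a) with Theorem 4.1 and the trivial bound $NT$, and letting $\eta$ decrease slowly in (b), gives the following.

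**Corollary 7.2.** *For each of the two reward classes, the minimax regret is $\Theta(\min\{NT,\sqrt{NT(K+N\log N)}\})$. With $\eta=\frac13(\log T)^{-1/3}$, `VeriFill` attains this rate and, on every instance with distinct means, satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\le\Lambda_0.$$

**Remark 7.3 (Comparison with `OrchExplore`).** The first terms of $\Lambda_0$ and (1) agree. Since $\kappa_k\ge\mu_k$ and $w_k\ge\mu_1$, each summand of the second term is smaller by a factor of at least $w_k/\mu_k^2\ge1/\mu_k$. The third term is smaller by a factor of at least $1/\mu_L$. For example, take unit capacities and optimal means in $[\mu,2\mu]$. The capacity terms of (1) are then of order $N^2/\mu$, and ours are $O(N)$. This comparison concerns the coefficient of $\log T$; our lower-order term can exceed theirs.

## 8. Conclusion

We determined the minimax regret of `MP-MAB-SA` up to a universal constant. One algorithm attains it while also improving the logarithmic bound of Wang et al. (2022a). Our universal constants are large, and we do not claim that the capacity terms of $\Lambda_0$ are optimal. We have not treated unknown horizons or the case $N\ge K$.

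## References

- Anantharam, V., Varaiya, P., and Walrand, J. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Trans. Automatic Control*, 1987.
- Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- Audibert, J.-Y., Bubeck, S., and Lugosi, G. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.
- Bubeck, S., Munos, R., and Stoltz, G. Pure exploration in multi-armed bandits problems. *ALT*, 2009.
- Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM J. Computing*, 1994.
- Gerchinovitz, S., Ménard, P., and Stoltz, G. Fano's inequality for random variables. *Statistical Science*, 2020.
- Graham, R. L. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 1966.
- Jin, T., Xu, P., Xiao, X., and Gu, Q. Double explore-then-commit: Asymptotic optimality and beyond. *COLT*, 2021.
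- Karnin, Z. Verification based solution for structured MAB problems. *NIPS*, 2016.
- Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Li, H., Xie, H., and Lian, D. Multi-play multi-armed bandits with shareable arm capacities revisited: Settling scarce capacity. *ACML*, 2025.
- Ménard, P. and Garivier, A. A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*, 2017.
- Wang, X., Xie, H., and Lui, J. C. S. Multiple-play stochastic bandits with shareable finite-capacity arms. *ICML*, 2022a.
- Wang, X., Xie, H., and Lui, J. C. S. Multi-player multi-armed bandits with finite shareable resources arms: Learning algorithms & applications. *IJCAI*, 2022b.
- Xie, H., Gu, H., Huang, Y., Tan, T., and Lian, D. Multiple-play stochastic bandits with prioritized arm capacity sharing. arXiv:2512.21626, 2025.
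- Xu, R., Wang, H., Zhang, X., Li, B., and Cui, P. Competing for shareable arms in multi-player multi-armed bandits. *ICML*, 2023.

## Appendix A. Proofs for Learning Reward Capacity

In both appendices, each stage, trial and check reads its samples of $X_k$ from its own i.i.d. sequence, drawn in advance. The saturated trimming slots of an arm also have their own sequence.

### A.1 Proof of Lemma 5.1

Parts 1 and 3 are the standard Hoeffding, Chernoff and Pinsker bounds. For bounded rewards, part 2 follows from the two-sided Chernoff bound and the Hellinger bound $\mathrm{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2$.

For Gaussian rewards, $\bar Y$ is a $\sigma/\sqrt n$-Lipschitz function of $n$ standard normals. So $|\bar Y-\kappa_k|\le\sigma\sqrt{2x/n}$ with probability at least $1-2e^{-x}$. Now use $|\sqrt{\bar Y}-\sqrt{\kappa_k}|\le|\bar Y-\kappa_k|/\sqrt{\kappa_k}$ and $\kappa_k\ge\sigma\sqrt{2/\pi}\ge\sigma^2$. ∎

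### A.2 Proof of Lemma 5.2

Let $v=jY'/Y$ and $\beta=2r/\sqrt Y\le1/10$. Then $|v/j-1|\le2\beta+\beta^2\le2.1\beta$. Hence $v\ge0.79j$ and $\hat\jmath\ge\frac23\min\{v,N\}\ge j/2$. The hypothesis now gives $\beta\le1/(5j)$, so $|v-j|\le0.42$. ∎

### A.3 Proof of Theorem 5.3 for Long Horizons

The following notation serves both cases. Write $g_S(a)=f_S-f(a)$, so that $g=(f^*-f_S)+g_S$. Since $\sum_{k\in S}m_k\ge N$, some full safe allocation $a^\circ$ on $S$ has value $f_S$. Let $\xi=\max_{k\in S}|\hat\mu_k-\mu_k|$. By Lemma 5.1(1) and $|S|\le N$, we have $\mathbb E\xi\le\sqrt{\log(2N)/n}$.

Let $G$ be the event that the deviation bound in Lemma 5.1(2) holds for every arm's ranking samples and for every block of $s_k$ samples. It fails with probability at most $4Ne^{-x}\le3/T^2$. On $G$, Lemma 5.2 applies to each tested arm with $r=\sqrt{2x/s_k}$, because $s_k\le n$ and $\sqrt{\hat\kappa_k}\ge20Nr$. So $b_k=\min\{d,m_k\}$, and $b$ is safe.

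When the procedure reaches arm $k$ with $d>0$, all earlier arms are filled to capacity. Arm $k$ and all later arms have means at most $\hat\mu_k+\xi\le\hat\kappa_k+\xi$. With or without the $d$ added plays, the current allocation thus satisfies
$$g_S\le N(\min\{1,\hat\kappa_k\}+\xi). \tag{3}$$
For $\hat\kappa_k>0$ we have $s_k\min\{1,\hat\kappa_k\}\le801N^2x$. The tests take at most $n$ slots in total, so their sum of $g_S$ is at most $801N^4x+nN\xi$.

If the procedure stops with $d>0$ and $s_k>n/N$, then (3) gives the same bound for $n\,g_S(b)$. Otherwise $b$ maximizes $\langle\cdot,\hat\mu\rangle$ over full safe allocations on $S$, and $g_S(b)\le2N\xi$. Taking expectations proves the claim. ∎

### A.4 Proof of Theorem 5.3 for Short Horizons

Here $x\le C\log K$, so $Nn\varepsilon\le CN\sqrt{n\log K}$. We build $G$ from the events introduced below. The first is
$$\xi\le\varepsilon,\qquad|\sqrt{\hat\kappa_k}-\sqrt{\kappa_k}|\le\sqrt2\,\varepsilon\quad(k\in S),$$
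which fails with probability at most $4Ne^{-x}$. Condition on ranking data that satisfy it.

If $S'$ is empty, then $f_S\le41N\varepsilon$ and we are done. Otherwise every $k\in S'$ has $39\varepsilon\le\mu_k\le\min\{1,\kappa_k\}$ and $\mu_k\le2\hat\mu_k$. In particular $\varepsilon^2\le\kappa_k/39^2$, so $|\sqrt{\hat\kappa_k}-\sqrt{\kappa_k}|\le0.04\sqrt{\kappa_k}$.

**Step 1: bracketing is accurate.** Call a trial *correct* if its average $\bar Y$ of $|X_k|$ lies in $[\hat\kappa_k/2,2\hat\kappa_k)$. By Lemma 5.1(2), with probability at least $1-2e^{-4}>15/16$,
$$|\sqrt{\bar Y}-\sqrt{\kappa_k}|\le\sqrt{4\varepsilon/3}\le0.2\sqrt{\kappa_k},$$
and then the trial is correct. Correctness is independent across trials. The samples drawn in advance define all $J$ trials of every arm, whether or not they are run.

A correct trial doubles $h$ if $h\le m_k$ and halves it if $h\ge4m_k$. So it keeps $h$ in the interval $(m_k/2,8m_k)$ if $h$ is there, and otherwise moves $h$ one step closer. An incorrect trial moves $h$ at most one step away. The initial distance is at most $\log_2N\le x$. If $F$ trials are incorrect, then at most $x+2F$ trials begin outside the interval.

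By Hoeffding's inequality, $F\le16x$ except with probability $e^{-x}$. Include this event in $G$ for every arm. Since $33x<J/2$, the median lies in the interval, and
$$m_k\le U_k\le16m_k.$$
Hence either $P=S'$ or $\sum_{k\in P}m_k\ge N$. In both cases $\sum_{k\in P}U_k\le17N$.

**Step 2: bracketing is short.** Let $d_i$ be the number of halvings needed to bring the counter $h_{k,i}$ of trial $i$ below $8m_k$. Then $d_1=0$ and
$$\mathbb E[2^{d_{i+1}}\mid d_i]\le\frac{1+2^{d_i}}2+\frac{2^{d_i+1}}{16}=\frac12+\frac58\,2^{d_i}.$$
By induction $\mathbb E2^{d_i}\le4/3$, so $\mathbb Eh_{k,i}\le11m_k$.

Let $Q$ be the shortest prefix of $S'$ with $\sum m_k\ge16N$, or $S'$ if there is none. Then $\sum_{k\in Q}m_k\le17N$. On $G$, bracketing has stopped once all of $Q$ is finished.

Each batch either serves every unfinished arm of $Q$, which can happen at most $J$ times, or serves only arms of $Q$ with total load at least $N$. So on $G$ the number of batches is at most
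$$J+\frac1N\sum_{k\in Q}\sum_{i\le J}h_{k,i},$$
which has expectation at most $188J$. A batch takes at most $2\lceil6/\varepsilon\rceil$ slots. The expected cost of bracketing on $G$ is therefore at most $CNx/\varepsilon=CNn\varepsilon$.

**Step 3: trimming wastes little.** Define the waste $W_{k,t}=\mu_k(a_{k,t}-m_k)^+$. For each $k\in P$, include in $G$ the events
$$\Big|\sum_{t'\le t}\min\{a_{k,t'},m_k\}(X_{k,t'}-\mu_k)\Big|\le U_kn\varepsilon\quad(t\le n),\qquad|\bar X_s-\mu_k|\le\sqrt{x/s}\quad(s\le n).$$
Here $\bar X_s$ is the average of the first $s$ samples for saturated slots. The first event fails with probability at most $2e^{-x}$, by Lemma 5.1(1) and the maximal inequality for nonnegative supermartingales. The second fails with probability at most $2ne^{-x}$.

Caps never increase, so the number of plays left for arm $k$ by earlier arms never decreases. Thus the load of $k$ is nondecreasing until $k$ is saturated, and $k$ then stays saturated. We show by induction that $u_k\ge m_k$ throughout, and bound the waste in both periods.

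Before saturation, the statistic in the first update rule is within $2U_kn\varepsilon$ of $\sum_{t'\le t}W_{k,t'}$. If the rule fires, some load so far exceeded $m_k$. The current load then does too, so $u_k\ge m_k$ is preserved, and the arm is saturated from the next slot. As long as the rule has not fired, the accumulated waste is at most $4U_kn\varepsilon$. One more slot adds at most $U_k\le U_kn\varepsilon$.

After $s$ saturated slots, $\bar R=m_k\bar X_s$, so $|\bar R-m_k\hat\mu_k|\le2U_k\sqrt{x/s}$. The second rule therefore preserves $u_k\ge m_k$ and ensures $\mu_k(u_k-m_k)\le8U_k\sqrt{x/s}$. The waste in this period is at most $U_k+\sum_{s<n}8U_k\sqrt{x/s}\le17U_kn\varepsilon$.

Summing over $P$ gives $\sum_{k,t}W_{k,t}\le22\cdot17\,Nn\varepsilon$.

**Step 4: compare with the optimum on $S$.** Let $a'=\mathrm{Oracle}(\hat\mu,m\mathbf 1_{S'})$. By Step 1, $a'$ is supported on $P$, so $a'\le u$ at all times. Since $\hat\mu_k>0$ on $S'$,
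$$\langle a_t,\hat\mu\rangle\ge\langle a',\hat\mu\rangle\ge\langle a^\circ,\hat\mu\rangle-40N\varepsilon.$$
As $f(a_t)=\langle a_t,\mu\rangle-\sum_kW_{k,t}$, we get $g_S(a_t)\le42N\varepsilon+\sum_kW_{k,t}$. On the events listed so far,
$$\sum_{t\le n}g(a_t)\le n(f^*-f_S)+416Nn\varepsilon. \tag{4}$$

**Step 5: certify.** The replayed slot is uniform, so (4) also bounds the conditional expectation of $n\,g(a)$. Include in $G$ the event that each replayed arm's average of $X_k$ is within $\varepsilon$ of $\mu_k$. It fails with probability at most $2Ne^{-x}$.

With $j=\min\{a_k,m_k\}$, this event gives $|\bar R_k-j\hat\mu_k|\le2a_k\varepsilon$. Hence $b_k\le j$ and $\mu_k(j-b_k)\le8a_k\varepsilon$. So $b$ is safe and $g(b)\le g(a)+8N\varepsilon$.

Adding the costs gives the stated bound. The failure probabilities sum to at most $11Nne^{-x}\le3/T^2$. ∎

## Appendix B. Proof of the Regret Upper Bound (Theorem 7.1)

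We use the following published result.

**Lemma B.1 (Lattimore & Szepesvári, 2020, Lemma 9.3).** *Let $\bar Z_s$ be the running averages of independent centered $1$-sub-Gaussian variables. For $\delta\in(0,1)$ and $z>0$,*
$$\mathbb P\Big(\exists s\ge1:\ \bar Z_s+\sqrt{\tfrac4s\log^+\tfrac1{s\delta}}+z\le0\Big)\le\frac{15\delta}{z^2}.$$

**Step 1: screening finds a good support.** Fix an epoch that starts with a safe $b$, and let $S$ be the support of $a_\tau$. We claim that
$$\mathbb E\,g(a_\tau)\le g(b)+25N\gamma,\qquad\mathbb E[f^*-f_S]\le25N\gamma. \tag{5}$$
We may assume $\gamma<1$. Since $c\le m$, all screening actions are safe, and per-play rewards are samples of $X_k$. Define
$$D_k=\sup_{s\ge0}(\mu_k-I_k(s))^+,\qquad O_k=\sum_{s\ge0}(I_k(s)-\mu_k-\gamma)^+.$$
Lemma B.1 gives $\mathbb ED_k\le\int_0^\infty\min\{1,15\gamma^2/z^2\}\,dz\le8\gamma$. Also,
$$\mathbb EO_k\le1+\int_0^{\gamma^{-2}}\sqrt{\tfrac4s\log\tfrac1{s\gamma^2}}\,ds+\int_\gamma^\infty\sum_{s\ge1}e^{-sz^2}dz\le1+\frac{2\sqrt{2\pi}}\gamma+\frac1\gamma\le\frac8\gamma.$$

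Let $V_t=\sum_ka_{k,t}(I_{k,t}-\mu_k)^+$. An arm is played at most once with each sample count, so $\sum_tV_t\le nN\gamma+\sum_kc_kO_k$. Since $\sum_kc_k\le2K=2Nn\gamma^2$, we obtain $\mathbb EV_\tau\le17N\gamma$.

Let $b^+\le c$ be the full allocation obtained by padding $b$. Then
$$f(b)\le\langle b^+,\mu\rangle\le\langle a_\tau,I_\tau\rangle+\langle b^+,D\rangle\le f(a_\tau)+V_\tau+\langle b^+,D\rangle,$$
which proves the first inequality of (5).

For the second, let $p=\sum_{k\notin S}a_k^*=\sum_{k\in S}(a_{k,\tau}-a^*_k)$. Choose integers $0\le e_k\le(a_{k,\tau}-a_k^*)^+$ with sum $p$. The allocation $a^*\mathbf 1_S+e$ is full, safe and supported on $S$. Every cap is positive, so no arm outside $S$ has a larger index than an arm in $S$. Hence
$$\sum_{k\notin S}a_k^*\mu_k\le\langle e,I_\tau\rangle+\langle a^*,D\rangle\le\langle e,\mu\rangle+V_\tau+\langle a^*,D\rangle.$$
So $f^*-f_S\le V_\tau+\langle a^*,D\rangle$, which proves (5).

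**Step 2: sum over epochs.** Run all epochs with $n\le T$ to completion. Together they last at least $T$ slots. Let $b^{(n)}$ be the allocation at the start of epoch $n$. Let $A_n$ be the event that $G$ of Theorem 5.3 held in all earlier epochs, so that $b^{(n)}$ is safe on $A_n$. There are at most $T$ epochs, so some $G$ fails with probability at most $3/T$. This contributes at most $3N$ to the regret.

Put $\Phi_n=\mathbb E[\mathbf 1_{A_{2n}}(\Gamma+n\,g(b^{(2n)}))]$, with $\Gamma$ taken from epoch $n$. By Theorem 5.3, (5) and $nN\gamma=\sqrt{KNn}$,
$$\Phi_n\le75\sqrt{KNn}+CN\sqrt{n\log K}+CN^4x\,\mathbf 1\{T>K^8\}.$$
On $A_n$, screening and ranking together have expected cost
$$2n\,\mathbb E[\mathbf 1_{A_n}g(a_\tau)]\le4\Phi_{n/2}+50\sqrt{KNn}$$
for $n\ge2$, and at most $2N$ for $n=1$.

If $T>K^8$, the terms $N^4x$ sum to at most $CNT^{3/8}\log^2T\le CN\sqrt T$. The other terms form geometric series. Since $N\log K\le N\log N+K$, Screen and Fill has expected regret at most
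$$C\sqrt{NT(K+N\log N)}. \tag{6}$$

**Step 3: a suboptimal guess is accepted with probability at most $2/T$.** Fix a pilot that satisfies (2) and has $g(b)>0$. Every $z$ in (C3) satisfies $z\ge\sqrt{\tilde\kappa_k}/(4\tilde m_k)\ge150r$. In any check, $|\hat\rho_k-\rho_k(j)|\le|\sqrt{\bar Y}-\sqrt{\kappa_k}|$, so Lemma 5.1(2) applies to $\hat\rho_k$.

Each statistic in (C1) is within $r$ of its true value with probability at least $1-2/T$. The claim therefore holds unless, for all $k\in B$,
$$|\rho_k(b_k)-\sqrt{\tilde\kappa_k}|\le3r,\qquad\big|\mu_k\min\{b_k,m_k\}/b_k-\tilde\mu_k\big|\le3r. \tag{7}$$
Assume (7), and consider the two ways in which a capacity can be wrong.

- Suppose $m_k<b_k$ for some $k\in B$. This arm has a test load $j$ with $m_k\le j\le\tilde m_k$. Then $\rho_k(j)=\sqrt{b_k/j}\,\rho_k(b_k)$, while $\tilde\rho_k(j)=\sqrt{\tilde\kappa_k}$.
- Suppose $m_k>b_k$ for some $k\in B\setminus\{q\}$. Take $j=b_k+1$. Then $\rho_k(j)=\rho_k(b_k)$, while $\tilde\rho_k(j)=\sqrt{b_k/j}\sqrt{\tilde\kappa_k}$.

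In both cases $b_k/j\le2$ and $\sqrt{\tilde\kappa_k}\,|\sqrt{b_k/j}-1|\ge z$. So (7) gives $|\rho_k(j)-\tilde\rho_k(j)|\ge z-5r$. Passing (C3) then requires $|\hat\rho_k-\rho_k(j)|\ge z-7r>0.95z$. With at least $9\ell/(4z^2)$ samples, this has probability at most $2/T$, because $\sqrt{8/9}<0.95$.

If neither case occurs, $b$ is safe and fills every arm of $B\setminus\{q\}$ to capacity. By (2) and (7), these arms have means above $\mu_q$. Since $b$ is suboptimal, some $k\notin B$ has $\mu_k>\mu_q\ge\tilde\mu_q-3r$. By Lemma 5.1(3), its check (C2) passes with probability at most $1/T$. This proves the claim.

The divergence in (C2) is at least $(10r)^2$, and $z\ge150r$ in (C3). So each of these at most $2K$ checks lasts at most $3s\ell$ slots, and a whole attempt lasts at most $10Ks\ell$ slots. All attempts together last at most $\sqrt T$ slots and cost at most $N\sqrt T$. Wrong acceptances add at most $2N$ per attempt in expectation, and there are at most $\sqrt T$ attempts. With (6), this proves (a).

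**Step 4: bound the cost of a typical attempt.** An attempt uses at most $7K$ statistics of the form $\bar X$ or $\sqrt{\bar Y}$, each based on at least $s$ samples. Call the attempt *typical* if each is within $r$ of $\mu_k$ or $\sqrt{\kappa_k}$, respectively. It is atypical with probability at most $14Ke^{-y}=1/(4\ell)$.

Suppose a typical attempt satisfies (2). Lemma 5.2 gives $\tilde m_k=m_k$ on $B$. Every arm lies on the same side of $q$ under $\mu$ as under $\tilde\mu$. Thus $q=L$ and $b=a^*$, and all checks pass by the triangle inequality. Moreover, (2) gives $\eta\Delta\ge5r-2\eta r\ge4r$, and $\kappa_k\le(601/600)^2\tilde\kappa_k$ on $B$.

Check (C1) costs nothing. Apart from $s+1$ slots per check, the other checks cost the following.

- Check (C2) for $k>L$ costs $\Delta_{L,k}$ per slot, for at most $\ell/\mathrm{kl}(\mu_k+\eta\Delta,\mu_L-\eta\Delta)$ slots.
- The checks (C3) for $k<L$ cost at most
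$$\frac{9\ell\,\big(m_k^2\mu_k+(m_k+1)^2\mu_L\big)}{\tilde\kappa_k}\le\frac{46\,m_k^2\mu_k\,\ell}{\kappa_k}.$$
- Check (C3) for $L$ costs at most $w_L$ per slot. It takes $9\ell m_L^2/(\max\{1,m_L-\bar m_L\}^2\tilde\kappa_L)$ slots, which is at most $37\ell m_L^2/((m_L-\bar m_L+1)^2\kappa_L)$.

The total is at most $\Lambda_\eta\ell+4KNs$. It is paid at most once, because such an attempt accepts.

**Step 5: sum over attempts.** Distinct means imply $\kappa_k\ge\mu_k>0$ for $k\le L$, so $H$ is finite. If $s\ge2\cdot601^2Hy$, then $601r\le\eta\Delta$ and $601m_kr\le\sqrt{\kappa_k}$ for all $k\le L$. A typical pilot then has $\sqrt{\tilde\kappa_k}\ge600m_kr$, and $\tilde m_k=m_k$ for $k\le L$ by Lemma 5.2. It therefore has $b=a^*$ and $q=L$, and it satisfies (2). So every such attempt accepts with probability at least $3/4$.

Imagine continuing the independent attempts without any time limit, and let $s_\infty$ be the parameter of the first that accepts. Beyond the above threshold, $s$ doubles while the probability of continuing falls by a factor of at least $4$. Hence
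$$\mathbb Es_\infty\le CHy,\qquad\mathbb E[s_\infty\log(80Ks_\infty)]\le CHy\log(KHy).$$

Given that $\mathrm{Attempt}(s)$ is launched, its pilot costs at most $2KNs$. The atypical case costs at most $10KNs\ell/(4\ell)$ in expectation, and wrong acceptance at most $2N$. The launched values of $s$ sum to at most $2s_\infty$. With Step 4, all regret outside Screen and Fill is at most $\Lambda_\eta\ell+CKNHy$ in expectation.

Screen and Fill is run only if $\sqrt T<20Ks_\infty\ell$. Since $\ell\le4T^{1/4}$, this implies $\ell\le4\log(80Ks_\infty)$, and so
$$\sqrt T\le80Ks_\infty\log(80Ks_\infty).$$
By (6) and $K+N\log N\le KN$, its conditional expected regret is at most $CN\sqrt{KT}$. Its contribution is therefore at most $CK^{3/2}NHy\log(KHy)$. Finally, $H\ge9$ gives $y\le2\log(KH\ell)$, and (b) follows. ∎
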